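\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\LL}{\mathcal L}
\newcommand{\CC}{\mathcal C}
\newcommand{\gt}{g_\theta}
\newcommand{\go}{g_\omega}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{A short proof of the second-order SDE approximation\\ of GANs training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Cao and Guo that
alternating stochastic gradient training of GANs is approximated to weak order two by a
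stochastic differential equation (SDE). It first expands both processes along the
deterministic descent-ascent flow. It then compares a sum of independent vectors with a
Gaussian vector. Neither the volatility nor the semigroup of the SDE is differentiated,
and several of the original hypotheses turn out to be unnecessary.
\end{abstract}

\section{Introduction}

In generative adversarial networks (GANs), due to \citet{Goodfellow2014}, a generator
and a discriminator are trained against each other by stochastic gradient steps. For a
small learning rate $\eta$, one would like to replace these steps by a stochastic
differential equation (SDE). The main theorem of \citet[Theorem 3.1]{CaoGuo} justifies
this: on a finite time horizon, an explicit SDE reproduces expectations under
alternating training up to an error $O(\eta^2)$.

Their proof uses six lemmas, covering one-step moments, an It\^o--Taylor expansion,
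moment bounds and a mollification of the SDE. It then appeals to
\citet[Theorem 3]{Li2019}. That theorem rests in turn on bounds for three derivatives of
the semigroup of the SDE, uniform in the mollification parameter. Such bounds are
delicate here, because the volatility may be degenerate and is in general only Lipschitz.

\paragraph{Our work.}
We use the flow of an ordinary differential equation in place of that semigroup. The
proof then consists of a cut-off and two lemmas, and quotes only textbook analysis and
stochastic calculus. Specifically,
\begin{itemize}
\item[a)] one Taylor expansion and one application of It\^o's formula reduce the theorem
to an $O(\eta)$ bound for Lipschitz test functions;
\item[b)] the same expansion, applied to the coordinate functions, reduces that bound to
a Gaussian comparison for independent sums, which we prove directly;
\item[c)] the individual sample gradients need only be Lipschitz, and the conditions on
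higher derivatives of the loss become local.
\end{itemize}
The first-order theorem for simultaneous updates follows in a few more lines. The
results of \citet{CaoGuo} on invariant measures are not revisited.

\paragraph{Related works.}
Second-order SDE approximations of stochastic gradient descent are due to
\citet{Li2017,Li2019}; see \citet{Compagnoni2024} for further minimax algorithms.
Semigroup proofs for smoother coefficients appear in \citet{Feng2018} and \citet{Hu2019},
and \citet{Gess2024} obtain a regular volatility by changing the driving noise.
The closest works to step a) are \citet{Feng2020} and \citet{Ankirchner2024}. The former
expand the weak error through transport equations along the gradient flow, for $\CC^7$
sample losses and $\CC^6$ test functions. The latter compute its linear term, in the
manner of \citet{Talay1990}. The idea of testing against the deterministic flow comes
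from this line of work. An expansion in integer powers of $\eta$, however, fails under
the hypotheses of Cao and Guo (Section \ref{sec:disc}), so we compare the two processes
with each other.

The linearization in step b) is the classical theory of normal deviations; see
\citet[Appendix A]{Hu2019}. The Gaussian comparison, Lemma \ref{lem:gauss}, is also
known: \citet[Corollary 2.1]{Fang2026} prove a sharper bound. Our short proof of the case
we need uses the exchangeable-pair identity of \citet{Bonis2020}, with a Gaussian
likelihood ratio in place of his Hermite series.

\paragraph{Notations.}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.
For a vector-valued map, $\nabla$ is the Jacobian matrix.
\item $\CC^{k,1}_{loc}$ consists of the $\CC^k$ functions whose $k$-th derivatives are
locally Lipschitz.
\item $G^k$ (respectively $G^k_w$) consists of the functions with continuous
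(respectively weak) derivatives of orders $0,\dots,k$, all bounded in absolute value by a
polynomial. A function with locally bounded weak gradient is locally Lipschitz, so
$G^{k+1}\subset G^{k+1}_w\subset\CC^{k,1}_{loc}$.
\item $C$ is a deterministic constant that may change between occurrences. It never
depends on the learning rate, the batch size or the time index. $O(\eta^r)$ is a quantity
whose norm is almost surely at most $C\eta^r$.
\end{itemize}

\section{GANs training}

Let $x=(\theta,\omega)\in\R^d$, $d=d_\theta+d_\omega$, collect the parameters of the
generator and the discriminator. Let $\Phi^{i,j}(x)$ be the loss on the $i$-th latent
sample and the $j$-th real sample; its particular form will play no role. Training
addresses the problem
\[
\min_\theta\max_\omega\Phi(\theta,\omega),\qquad
\Phi=\frac1{NM}\sum_{i=1}^N\sum_{j=1}^M\Phi^{i,j}.
\]
Put $\gt^{i,j}=\nabla_\theta\Phi^{i,j}$ and $\go^{i,j}=\nabla_\omega\Phi^{i,j}$. For a
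uniformly random pair $(i,j)$, denote their means by $\gt,\go$ and their covariance
matrices by $\Sigma_\theta,\Sigma_\omega$. A minibatch $\B$ consists of $B$ independent
uniform pairs, and $\gt^\B,\go^\B$ are the averages of the sample gradients over $\B$.

Fix $x_0\in\R^d$ and independent minibatches $\B_k,\bar\B_k$, $k\ge0$. The iterates
$x_k=(\theta_k,\omega_k)$ follow either the alternating or the simultaneous update,
\begin{align}
\omega_{k+1}&=\omega_k+\eta\go^{\B_k}(\theta_k,\omega_k),&
\theta_{k+1}&=\theta_k-\eta\gt^{\bar\B_k}(\theta_k,\omega_{k+1});
\tag{ALT}\label{ALT}\\
\omega_{k+1}&=\omega_k+\eta\go^{\B_k}(\theta_k,\omega_k),&
\theta_{k+1}&=\theta_k-\eta\gt^{\B_k}(\theta_k,\omega_k).
\tag{SML}\label{SML}
\end{align}
Step $k$ corresponds to the time $t_k=k\eta$.

\section{Approximation and error bound analysis}

\subsection{Approximation}

Define
\[
b_0=\begin{pmatrix}-\gt\\ \go\end{pmatrix},\qquad
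b_1=-\frac12(\nabla b_0)b_0-\begin{pmatrix}(\nabla_\omega\gt)\go\\0\end{pmatrix},\qquad
a=\frac1B\begin{pmatrix}\Sigma_\theta&0\\0&\Sigma_\omega\end{pmatrix},\qquad
\sigma=a^{1/2}.
\]
With a standard Brownian motion $W$ in $\R^d$ and $X_0=x_0$, the SDEs of \citet{CaoGuo}
read
\begin{align}
dX_t&=(b_0+\eta b_1)(X_t)\,dt+\sqrt\eta\,\sigma(X_t)\,dW_t,\tag{ALT-SDE}\label{ALTSDE}\\
dX_t&=b_0(X_t)\,dt+\sqrt\eta\,\sigma(X_t)\,dW_t.\tag{SML-SDE}\label{SMLSDE}
\end{align}
We keep the factor $\sqrt\eta$ outside $\sigma$, whereas they include it.

\subsection{Error bounds}

\begin{theorem}\label{thm:alt}
Let $\T>0$, and assume that
\begin{enumerate}[label=\thetheorem.\alph*,leftmargin=4em]
\item every $\gt^{i,j}$ and every $\go^{i,j}$ is Lipschitz;\label{a}
\item $\Phi\in\CC^{3,1}_{loc}$.\label{b}
\end{enumerate}
Let $x_k$ follow \eqref{ALT} and let $X_t$ solve \eqref{ALTSDE}. For each
$f\in\CC^{2,1}_{loc}$ of polynomial growth there is a constant $C$ such that, for all
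$\eta\in(0,1\wedge\T)$,
\[
\max_{n\le\T/\eta}\bigl|\E f(x_n)-\E f(X_{n\eta})\bigr|\le C\eta^2 .
\]
\end{theorem}

\begin{theorem}\label{thm:sml}
Let $\T>0$, and assume \ref{a} and $\Phi\in\CC^{2,1}_{loc}$. Let $x_k$ follow \eqref{SML}
and let $X_t$ solve \eqref{SMLSDE}. For each $f\in\CC^{1,1}_{loc}$ of polynomial growth
there is a constant $C$ such that, for all $\eta\in(0,1\wedge\T)$,
\[
\max_{n\le\T/\eta}\bigl|\E f(x_n)-\E f(X_{n\eta})\bigr|\le C\eta .
\]
\end{theorem}

\begin{remark}
Theorem 3.1 of \citet{CaoGuo} assumes \ref{a}, $\Phi\in\CC^3\cap G^4_w$ and $f\in G^3$,
so it is contained in Theorem \ref{thm:alt}. It further assumes that
$\go^{i,j}\in\CC^2$ and that the four products making up $b_1$ are globally Lipschitz;
neither is needed. Their Theorem 3.2, where $\Phi\in G^3_w$ and $f\in G^2$, is likewise
contained in Theorem \ref{thm:sml}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:alt}}

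Let $\phi_t$ be the flow of $\dot y=b_0(y)$, and let $y_t=\phi_t(x_0)$.

\subsubsection{Preliminary analysis}

\paragraph{Well-posedness.}
The map $\sigma$ is Lipschitz by the inequality of \citet{Araki1981}, whose standard
proof we recall. By \ref{a}, $a=PP^T$ for a Lipschitz matrix function $P$, with columns
built from the centered sample gradients. Thus $\sigma$ is the upper left block of
$\sqrt{H^2}$, where $H=\left(\begin{smallmatrix}0&P\\P^T&0\end{smallmatrix}\right)$. For
symmetric matrices $H,\tilde H$ with orthonormal eigenvectors $e_i,\tilde e_j$ and
eigenvalues $\lambda_i,\tilde\lambda_j$,
\[
\Bigl|\sqrt{H^2}-\sqrt{\tilde H^2}\Bigr|^2
=\sum_{i,j}(|\lambda_i|-|\tilde\lambda_j|)^2(e_i\cdot\tilde e_j)^2
\le\sum_{i,j}(\lambda_i-\tilde\lambda_j)^2(e_i\cdot\tilde e_j)^2=|H-\tilde H|^2 .
\]
Also $b_0$ is Lipschitz and $\CC^2$, so $b_1$ is $\CC^1$ with linear growth. The
coefficients of \eqref{ALTSDE} are therefore locally Lipschitz with linear growth,
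uniformly in $\eta$. Hence there is a unique strong solution, and
$\sup_{t\le\T}\E|X_t|^p\le C$ for each fixed $p$ \citep[Chapter 5]{Friedman1975}. Since
$b_0$ is Lipschitz, the inequalities of Gronwall and Burkholder--Davis--Gundy give
\begin{equation}\label{eq:close}
\E\sup_{t\le\T}|X_t-y_t|^8
\le C\,\E\sup_{t\le\T}\Bigl|\eta\int_0^tb_1(X_s)\,ds
+\sqrt\eta\int_0^t\sigma(X_s)\,dW_s\Bigr|^8\le C\eta^4 .
\end{equation}

\paragraph{Cut-off.}
Each half-step of \eqref{ALT} multiplies $1+|x|$ by at most $1+C\eta$. Up to time $\T$,
the points $x_k$, $(\theta_k,\omega_{k+1})$ and $y_t$ therefore lie in a fixed ball
$\{|x|\le R\}$. Multiply every $\Phi^{i,j}$ by a smooth function equal to $1$ on
$\{|x|\le R+2\}$ and supported in the interior of $K=\{|x|\le R+3\}$. This preserves
\ref{a} and \ref{b}, and hence the bounds above. It changes neither $x_k$ nor $y_t$, and
by local uniqueness it does not change $X$ before $|X|$ reaches $R+1$. By
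\eqref{eq:close}, that happens by time $\T$ with probability at most $C\eta^4$. By the
Cauchy--Schwarz inequality and the moment bounds, $\E f(X_t)$ changes by $O(\eta^2)$.

We may thus assume that all $\Phi^{i,j}$ are supported in the interior of $K$. Then $X$
stays in $K$, the flow preserves $K$, and the sample gradients and
$b_0,\nabla b_0,\nabla^2b_0,b_1,a,\sigma$ are all bounded and Lipschitz.

\paragraph{Expansion along the flow.}
The noise in step $k$ is the random field
\[
\xi_k(x)=\bigl(-\gt^{\bar\B_k}(x),\ \go^{\B_k}(x)\bigr)-b_0(x).
\]
These fields are independent, uniformly bounded and uniformly Lipschitz. As $\B_k$ and
$\bar\B_k$ are independent, $\xi_k(x)$ has mean zero and covariance $a(x)$. Given
$t=t_n\le\T$, put
\[
u_s=f\circ\phi_{t-s}\quad(0\le s\le t),\qquad
\LL u=b_1\cdot\nabla u+\tfrac12\Tr(a\nabla^2u).
\]
Gronwall's inequality for the first two variational equations of the flow shows that
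$\nabla\phi_s(x)$ and $\nabla^2\phi_s(x)$ are bounded and Lipschitz in
$(s,x)\in[0,\T]\times K$. So $\nabla u_s$, $\nabla^2u_s$ and $\LL u_s$ are bounded and
Lipschitz on $[0,t]\times K$, uniformly in $t$. Being supported in the interior of $K$,
$\LL u_s$ is Lipschitz on all of $\R^d$ with the same constant.

\begin{lemma}\label{lem:flow}
For $f\in\CC^{2,1}_{loc}$ and $t=t_n\le\T$,
\begin{align}
f(x_n)&=f(y_t)+\eta\sum_{k<n}\nabla u_{t_k}(x_k)\cdot\xi_k(x_k)+O(\eta),
\label{eq:pathx}\\
f(X_t)&=f(y_t)+\sqrt\eta\int_0^t\nabla u_s(X_s)\cdot\sigma(X_s)\,dW_s+O(\eta),
\label{eq:pathX}\\
\E f(x_n)-\E f(X_t)&=\eta^2\sum_{k<n}
\bigl[\E\LL u_{t_k}(x_k)-\E\LL u_{t_k}(X_{t_k})\bigr]+O(\eta^2).\label{eq:mean}
\end{align}
\end{lemma}

\begin{proof}
The function $u$ is constant along the flow, so $\partial_su_s+b_0\cdot\nabla u_s=0$.
By It\^o's formula,
\[
f(X_t)=f(y_t)+\sqrt\eta\int_0^t\nabla u_s(X_s)\cdot\sigma(X_s)\,dW_s
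+\eta\int_0^t\LL u_s(X_s)\,ds ,
\]
which proves \eqref{eq:pathX}. The volatility is of size $\sqrt\eta$, so
$\E|X_s-X_{t_k}|\le C\eta$ for $s\in[t_k,t_{k+1}]$. Hence
\begin{equation}\label{eq:meanX}
\E f(X_t)=f(y_t)+\eta^2\sum_{k<n}\E\LL u_{t_k}(X_{t_k})+O(\eta^2).
\end{equation}

For the iterates, let $\E_k$ denote expectation given the past up to time $t_k$. Set
$p_k=\phi_\eta(x_k)$ and $\delta_k=x_{k+1}-p_k$. With coefficients evaluated at $x_k$,
\begin{align*}
p_k&=x_k+\eta b_0+\tfrac12\eta^2(\nabla b_0)b_0+O(\eta^3),\\
x_{k+1}&=x_k+\eta b_0+\eta\xi_k+O(\eta^2),\\
\E_kx_{k+1}&=x_k+\eta b_0-\eta^2\bigl((\nabla_\omega\gt)\go,\ 0\bigr)+O(\eta^3).
\end{align*}
For the last line, average over $\bar\B_k$ first, and then expand the full gradient
$\gt(\theta_k,\omega_k+\eta\go^{\B_k})$ to first order. Subtracting,
\begin{equation}\label{eq:delta}
\delta_k=\eta\xi_k+O(\eta^2),\qquad
\E_k\delta_k=\eta^2b_1+O(\eta^3),\qquad
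\E_k[\delta_k\delta_k^T]=\eta^2a+O(\eta^3).
\end{equation}
Since $u_{t_k}(x_k)=u_{t_{k+1}}(p_k)$, Taylor's formula gives
\[
u_{t_{k+1}}(x_{k+1})-u_{t_k}(x_k)
=\nabla u_{t_{k+1}}(p_k)\cdot\delta_k
+\tfrac12\delta_k^T\nabla^2u_{t_{k+1}}(p_k)\delta_k+O(\eta^3).
\]
The two derivatives on the right are functions of $x_k$, within $O(\eta)$ of
$\nabla u_{t_k}(x_k)$ and $\nabla^2u_{t_k}(x_k)$. By \eqref{eq:delta}, this increment
equals $\eta\nabla u_{t_k}(x_k)\cdot\xi_k(x_k)+O(\eta^2)$, and its conditional mean is
$\eta^2\LL u_{t_k}(x_k)+O(\eta^3)$. The $n\le\T/\eta$ increments add up to
$f(x_n)-f(y_t)$. Summing the first expression gives \eqref{eq:pathx}. Summing the
expectations of the second and subtracting \eqref{eq:meanX} gives \eqref{eq:mean}.
\end{proof}

\paragraph{Gaussian comparison.}
The second lemma concerns independent sums only.

\begin{lemma}\label{lem:gauss}
Let $S$ be a finite sum of independent centered vectors $\zeta_k\in\R^d$ with
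$|\zeta_k|\le L$. Let $V$ be its covariance, possibly singular, and let
$\Gamma\sim N(0,V)$. Then $|\E h(S)-\E h(\Gamma)|\le C_dL$ for every $1$-Lipschitz $h$,
where $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
By scaling, take $L=1$. Let $Z\sim N(0,I)$ be independent of everything else, and put
\[
A_s=I+(1-s^2)V,\qquad Y_s=sS+A_s^{1/2}Z,\qquad 0\le s\le1 .
\]
Then $Y_1=S+Z$, and $Y_0$ has the law of $\Gamma+Z$. As $\E|Z|\le\sqrt d$, it suffices to
bound $|\E h(Y_1)-\E h(Y_0)|$. Since $Y_s$ has a density, $h$ is almost surely
differentiable at $Y_s$, and
\begin{equation}\label{eq:deriv}
\frac{d}{ds}\E h(Y_s)=\E\bigl[(S-sVA_s^{-1/2}Z)\cdot\nabla h(Y_s)\bigr].
\end{equation}

Fix $s\in(0,1)$. With independent copies $\zeta_k'$ of $\zeta_k$, set
\[
\Delta_k=\zeta_k'-\zeta_k,\qquad w_k=sA_s^{-1/2}\Delta_k,\qquad
\ell(w)=e^{w\cdot Z-|w|^2/2}.
\]
Note that $|w_k|\le|\Delta_k|\le2$, that $\sum_k\E[\Delta_k\Delta_k^T]=2V$, and that
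$\E[\ell(w)\ell(w')]=e^{w\cdot w'}$ for fixed $w,w'$. Weighting by $\ell(w_k)$ shifts $Z$
by $w_k$, and so shifts $Y_s$ by $s\Delta_k$. Exchanging $\zeta_k$ and $\zeta_k'$ undoes
this shift and reverses the sign of $\Delta_k$. Therefore
\[
\E[\ell(w_k)\Delta_k\cdot\nabla h(Y_s)]
=\E[\Delta_k\cdot\nabla h(Y_s+s\Delta_k)]
=-\E[\Delta_k\cdot\nabla h(Y_s)]
=\E[\zeta_k\cdot\nabla h(Y_s)].
\]
Averaging the first and third expressions, we may replace each summand $\zeta_k$ of the
explicit $S$ in \eqref{eq:deriv} by $\frac12(\ell(w_k)-1)\Delta_k$. Thus
\[
\Bigl|\frac{d}{ds}\E h(Y_s)\Bigr|\le\E|Q|,\qquad
Q=\frac12\sum_k(\ell(w_k)-1)\Delta_k-sVA_s^{-1/2}Z .
\]

Given $Z$, the terms of this sum are independent, so
\[
\E\bigl|Q-\E[Q\mid Z]\bigr|^2\le\sum_k\E\bigl[e^{|w_k|^2}-1\bigr]
\le C\sum_k\E|w_k|^2\le C\Tr(VA_s^{-1})\le\frac{Cd}{1-s^2}.
\]
Since each $\Delta_k$ is symmetric,
\[
\E[Q\mid Z]=\frac12\sum_k\E\Bigl[
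\Bigl(\frac{\ell(w_k)-\ell(-w_k)}2-w_k\cdot Z\Bigr)\Delta_k\Bigm|Z\Bigr].
\]
Given $w_k$, the factor in parentheses has second moment
$\sinh(|w_k|^2)-|w_k|^2\le C|w_k|^6$. Jensen's inequality in an eigenbasis of $A_s$ gives
$|A_s^{-1/2}v|^3\le|v|\,v^TA_s^{-3/2}v$ for all $v$. Hence
\[
\E\bigl|\E[Q\mid Z]\bigr|\le C\sum_k\E|w_k|^3\le Cs\Tr(VA_s^{-3/2})
=C\frac{d}{ds}\Tr A_s^{-1/2}.
\]
Now $\int_0^1(1-s^2)^{-1/2}ds=\pi/2$ and $0\le\Tr A_s^{-1/2}\le d$, so
$\int_0^1\E|Q|\,ds\le Cd$.
\end{proof}

\subsubsection{Remaining proof}

The sum in \eqref{eq:mean} has at most $\T/\eta$ terms, and the functions $\LL u_{t_k}$
are uniformly Lipschitz. It therefore suffices to prove that
\begin{equation}\label{eq:lip}
|\E h(x_n)-\E h(X_{t_n})|\le C\eta
\qquad\text{for all $1$-Lipschitz $h$ and all $t_n\le\T$.}
\end{equation}

Let $t=t_n$ and $J_s=\nabla\phi_{t-s}$. For the coordinate functions, \eqref{eq:pathx}
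and \eqref{eq:pathX} become
\[
x_n=y_t+\eta\sum_{k<n}(J_{t_k}\xi_k)(x_k)+O(\eta),\qquad
X_t=y_t+\sqrt\eta\int_0^t(J_s\sigma)(X_s)\,dW_s+O(\eta).
\]
The summands are bounded martingale differences, so $\E|x_n-y_{t_n}|^2\le C\eta$ for every
$n\le\T/\eta$. By \eqref{eq:close}, also $\E|X_s-y_s|^2\le C\eta$. Now evaluate the noise
on the deterministic path:
\[
S=\sum_{k<n}(J_{t_k}\xi_k)(y_{t_k}),\qquad
\Gamma=\sum_{k<n}(J_{t_k}\sigma)(y_{t_k})\frac{W_{t_{k+1}}-W_{t_k}}{\sqrt\eta}.
\]
The maps $J$, $\xi_k$ and $\sigma$ are bounded and Lipschitz. Orthogonality of martingale
differences and It\^o's isometry therefore give
\begin{align*}
\E|x_n-y_t-\eta S|^2&\le C\eta^2+C\eta^2\sum_{k<n}\E|x_k-y_{t_k}|^2\le C\eta^2,\\
\E|X_t-y_t-\eta\Gamma|^2&\le C\eta^2+C\eta\int_0^t\bigl(\eta^2+\E|X_s-y_s|^2\bigr)ds
\le C\eta^2 .
\end{align*}
Finally, $S$ is a sum of independent, centered, uniformly bounded vectors, and $\Gamma$ is
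a centered Gaussian vector. Both have covariance
$\sum_{k<n}(J_{t_k}aJ_{t_k}^T)(y_{t_k})$. Lemma \ref{lem:gauss}, applied to
$v\mapsto h(y_t+\eta v)/\eta$, yields
\[
|\E h(x_n)-\E h(X_t)|\le C\eta+|\E h(y_t+\eta S)-\E h(y_t+\eta\Gamma)|\le C\eta .
\]
This proves \eqref{eq:lip}, and with it Theorem \ref{thm:alt}.\qed

\subsection{Proof of Theorem \ref{thm:sml}}

The well-posedness and cut-off arguments apply with $b_1$ replaced by $0$. After the
cut-off, $\nabla b_0$ is bounded and Lipschitz, and hence so is $\nabla u_s$ on $K$. Let
$z_k$ be either $x_k$ or $X_{t_k}$, and let $\delta_k=z_{k+1}-\phi_\eta(z_k)$. In both
cases $\E_k\delta_k=O(\eta^2)$ and $\E_k|\delta_k|^2=O(\eta^2)$; for the SDE this follows
from $\E_k|X_s-X_{t_k}|^2\le C\eta^2$ on $[t_k,t_{k+1}]$. A first-order Taylor expansion
at $\phi_\eta(z_k)$ gives $\E_ku_{t_{k+1}}(z_{k+1})-u_{t_k}(z_k)=O(\eta^2)$. Summing over
$k<n$ shows that $\E f(x_n)$ and $\E f(X_{t_n})$ both equal $f(y_{t_n})+O(\eta)$.\qed

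\section{Discussions}\label{sec:disc}

\paragraph{Smoother losses.}
With one more derivative, Lemma \ref{lem:flow} alone proves the theorem. Suppose in
addition that the sample gradients are in $\CC^{1,1}_{loc}$, that
$\Phi\in\CC^{4,1}_{loc}$ and that $f\in\CC^{3,1}_{loc}$. Then $h=\LL u_{t_k}$ has a
bounded Lipschitz gradient, however irregular $\sigma$ may be. By \eqref{eq:pathx} and
\eqref{eq:pathX}, both $x_k-y_{t_k}$ and $X_{t_k}-y_{t_k}$ have mean $O(\eta)$ and second
moment $O(\eta)$. So $\E h(x_k)$ and $\E h(X_{t_k})$ both equal $h(y_{t_k})+O(\eta)$, and
\eqref{eq:mean} finishes the proof.

\paragraph{Role of the Gaussian comparison.}
This shortcut is not available under the hypotheses of \citet{CaoGuo}. Take
$d_\theta=d_\omega=B=1$, $x_0=0$, and two sample losses $\pm\Psi(\theta)$ with
$\Psi'(\theta)=\sqrt{1+|\theta|}$. Then $\Phi=0$, and all their regularity conditions
hold. The first coordinate of $X$ solves
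$d\Theta_t=\sqrt{\eta(1+|\Theta_t|)}\,dW^1_t$, so
$\E|\Theta_t-\sqrt\eta\,W^1_t|^2\le C\eta^2$ and
\[
\E\Theta_t^2=\eta t+\eta\int_0^t\E|\Theta_s|\,ds
=\eta t+\frac23\sqrt{\frac2\pi}\,(\eta t)^{3/2}+O(\eta^2).
\]
Thus $\E f(X_t)$ has no expansion of the form $c_0(t)+\eta c_1(t)+O(\eta^2)$, even for
$f=\theta^2$. The theorem asserts that the iterates reproduce the $\eta^{3/2}$ term as
well, and Lemma \ref{lem:gauss} is the step that accounts for it.

\begin{thebibliography}{99}

\bibitem[Ankirchner and Perko(2024)]{Ankirchner2024}
S.~Ankirchner and S.~Perko.
A comparison of continuous-time approximations to stochastic gradient descent.
\emph{Journal of Machine Learning Research}, 25(13):1--55, 2024.

\bibitem[Araki and Yamagami(1981)]{Araki1981}
H.~Araki and S.~Yamagami.
An inequality for Hilbert--Schmidt norm.
\emph{Communications in Mathematical Physics}, 81:89--96, 1981.

\bibitem[Bonis(2020)]{Bonis2020}
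T.~Bonis.
Stein's method for normal approximation in Wasserstein distances with application to the
multivariate central limit theorem.
\emph{Probability Theory and Related Fields}, 178, 2020. arXiv:1905.13615.

\bibitem[Cao and Guo(2020)]{CaoGuo}
H.~Cao and X.~Guo.
SDE approximations of GANs training and its long-run behavior.
arXiv:2006.02047, 2020.

\bibitem[Fang et~al.(2026)]{Fang2026}
X.~Fang, Z.-Y.~Su, J.~Wang, and X.~Wang.
Sharp fourth-moment Wasserstein CLT bounds.
arXiv:2610.35354, 2026.

\bibitem[Feng et~al.(2018)]{Feng2018}
Y.~Feng, L.~Li, and J.-G.~Liu.
Semigroups of stochastic gradient descent and online principal component analysis:
properties and diffusion approximations.
\emph{Communications in Mathematical Sciences}, 16, 2018.

\bibitem[Feng et~al.(2020)]{Feng2020}
Y.~Feng, T.~Gao, L.~Li, J.-G.~Liu, and Y.~Lu.
Uniform-in-time weak error analysis for stochastic gradient descent algorithms via
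diffusion approximation.
\emph{Communications in Mathematical Sciences}, 18, 2020. arXiv:1902.00635.

\bibitem[Friedman(1975)]{Friedman1975}
A.~Friedman.
\emph{Stochastic Differential Equations and Applications}, Volume 1.
Academic Press, 1975.

\bibitem[Gess et~al.(2024)]{Gess2024}
B.~Gess, S.~Kassing, and V.~Konarovskyi.
Stochastic modified flows, mean-field limits and dynamics of stochastic gradient descent.
\emph{Journal of Machine Learning Research}, 25(30):1--27, 2024.

\bibitem[Goodfellow et~al.(2014)]{Goodfellow2014}
I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley, S.~Ozair,
A.~Courville, and Y.~Bengio.
Generative adversarial nets.
In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem[Hu et~al.(2019)]{Hu2019}
W.~Hu, C.~J.~Li, L.~Li, and J.-G.~Liu.
On the diffusion approximation of nonconvex stochastic gradient descent.
\emph{Annals of Mathematical Sciences and Applications}, 4, 2019. arXiv:1705.07562.

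\bibitem[Li et~al.(2017)]{Li2017}
Q.~Li, C.~Tai, and W.~E.
Stochastic modified equations and adaptive stochastic gradient algorithms.
In \emph{International Conference on Machine Learning}, 2017. arXiv:1511.06251.

\bibitem[Li et~al.(2019)]{Li2019}
Q.~Li, C.~Tai, and W.~E.
Stochastic modified equations and dynamics of stochastic gradient algorithms I:
Mathematical foundations.
\emph{Journal of Machine Learning Research}, 20, 2019. arXiv:1811.01558.

\bibitem[Monzio Compagnoni et~al.(2024)]{Compagnoni2024}
E.~Monzio Compagnoni, A.~Orvieto, H.~Kersting, F.~N.~Proske, and A.~Lucchi.
SDEs for minimax optimization.
\emph{Proceedings of Machine Learning Research}, 238, 2024. arXiv:2402.12508.

\bibitem[Talay and Tubaro(1990)]{Talay1990}
D.~Talay and L.~Tubaro.
Expansion of the global error for numerical schemes solving stochastic differential
equations.
\emph{Stochastic Analysis and Applications}, 8(4):483--509, 1990.

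\end{thebibliography}

\end{document}
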